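# Asynchronous Byzantine Stable Matching: How Many Honest Parties Must Abstain?

Claude

*Autonomous unpublished manuscript*

## Abstract

In byzantine stable matching, two sides of $k$ parties with complete preference lists must pair up, although up to $t_L$ parties on one side and $t_R$ on the other are malicious. The conditions for solving it are known in synchronous networks. Under asynchrony it is unsolvable, because nobody can wait for every list.

We allow honest parties to *abstain*. An abstaining party is treated like a byzantine one: it receives no guarantee, but another party may still choose it. We ask how many abstentions are needed.

Let $\tau=\min(t_L,t_R)$. For fully-connected networks with $\tau<k/3$, we give a deterministic protocol without cryptography in which at most $t_L+t_R+\tau$ honest parties abstain, and none does if the network happens to be synchronous. When $k>t_L+t_R+2\tau$, this number is exactly optimal for deterministic protocols, even with signatures. In the same range, the optimum for randomized protocols is $t_L+t_R$.

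## 1 Introduction

A *stable matching* pairs the agents of two groups so that no two agents would both leave their partners for each other. Gale and Shapley [17] proved that one always exists, and found it through a sequence of proposals and rejections. Each of these involves only two agents, which makes the problem a natural one to solve over a network.

Constantinescu, Dufay, Ghinea and Wattenhofer [10] introduced *byzantine stable matching* ($\mathsf{bSM}$), where some agents behave arbitrarily, and determined when it is solvable in synchronous networks. Most of their protocols broadcast all preference lists, after which everyone runs the Gale-Shapley algorithm on the same data. They note that a single fault makes the problem unsolvable under asynchrony, and they leave open how to relax it.

Asynchrony causes two difficulties. First, a slow honest party looks like a silent byzantine one, so the others must decide without it. Second, a deterministic protocol cannot in general agree on whose lists to use [14]. The second difficulty looks fatal, since adding one agent can change every pair of a stable matching. It is not even clear that the damage can be bounded independently of the size of the market. This leads to our question:

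> *How many honest parties must be left out so that all the others can be stably matched in an asynchronous network?*

**Our Contribution.** We define $d$-$\mathsf{bSM}$, in which at most $d$ honest parties abstain and the properties of $\mathsf{bSM}$ hold among the remaining ones. The sides $L$ and $R$ have $k$ parties each, of which at most $t_L$ and $t_R$ are byzantine, and $\tau:=\min(t_L,t_R)$. For fully-connected asynchronous networks we prove the following, with or without signatures.

- If $\tau<k/3$, a **deterministic** protocol achieves $d=t_L+t_R+\tau$. No honest party abstains in its synchronous executions, so it also solves $\mathsf{bSM}$ up to the optimal unauthenticated threshold of [10].
- If $k>t_L+t_R+2\tau$, no deterministic protocol achieves a smaller $d$, even if abstentions are counted only in executions without faults.
- If $\tau<k/3$ and $k>t_L+t_R$, the optimum for **randomized** protocols is $d=t_L+t_R$.

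For $t_L=t_R=t<k/4$, the answer is therefore $2t$ with randomness and $3t$ without it. Our deterministic bounds do not meet for $k/4\le t<k/3$. The results extend to the sparser networks of [10] under the relaying conditions given in Section 5.2.

The deterministic protocol never agrees on a set of lists or on a matching. The parties approximately agree on *how long* each agent takes part in a slowed-down Gale-Shapley algorithm. We show that the algorithm does not amplify differences in these durations, so the remaining disagreement affects only a few parties, and they can detect it. The lower bound uses Brouwer's theorem to catch $\tau$ separate parts of the market changing their matchings at once.

**Related work.** We know of no earlier bounds on abstentions for asynchronous stable matching. Excluding the inputs of some honest parties is standard in asynchronous secure computation [2], and our randomized protocol is a direct use of that idea. Giving up a few correct processes also underlies almost-everywhere agreement [12] and Taubenfeld's weaker termination conditions [22]. Protocols with one guarantee under synchrony and another under asynchrony follow [5].

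Among fault-tolerant graph algorithms, [11] treats self-stabilizing maximal matching with byzantine nodes, where decisions can be revoked. The work [18] treats locally checkable problems under synchronous crashes. Almost stable matchings have been studied without faults, for example in [8, 15]. In particular, Floréen et al. [15] truncate the Gale-Shapley algorithm. The connection between stable matching and nonexpansive maps is due to Feder [13] and Subramanian [21]. Section 3 draws on these two ideas.

Our communication layer combines the common-core technique [7] with approximate agreement [1], as Freitas, Kuznetsov and Tonkikh did for coin flipping [16]. The lower bound uses the topological method [19, 20]. Like [20], it applies Brouwer's theorem to infinite schedules, and like [9], it superimposes one-dimensional families of executions.

## 2 Preliminaries

**Stable matching in an asynchronous network.** There are $n=2k$ parties, split into sides $L$ and $R$ of size $k$. Each party $p$ holds a strict ranking $\pi_p$ of the opposite side, whose first entry is its *favorite*. It prefers any partner to nobody.

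Until Section 5.2, all parties are pairwise connected by authenticated channels. The adversary schedules steps and deliveries. It must let every honest party take infinitely many steps, with a local clock that grows without bound, and it must eventually deliver all messages between honest parties. Parties may keep running after they output.

The parties know a value $\Delta$. An execution is *synchronous* if all parties start at time $0$ with exact clocks and all messages arrive within time $\Delta$. The parties do not know whether this is the case.

**Faults.** The adversary corrupts up to $t_L$ parties in $L$ and $t_R$ parties in $R$. A party that is never corrupted is *honest*, and an execution without corruptions is *fault-free*. Our protocols tolerate adaptive corruptions. Our lower bounds need only static corruptions of parties that withhold messages, so signatures do not affect them.

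**Refining the Problem.** A party may output a party of the opposite side, nobody, or $\bot$. In the last case it *abstains*. An honest party with an output other than $\bot$ is *committed*.

**Definition 1 ($d$-$\mathsf{bSM}$).** A protocol achieves $d$-$\mathsf{bSM}$ if the following hold (with probability $1$, if it is randomized).

- *(Termination)* Every honest party outputs.
- *(Symmetry)* If $p$ and $q$ are committed and $p$ outputs $q$, then $q$ outputs $p$.
- *(Stability)* No two committed parties *block*, that is, prefer each other to their own outputs.
- *(Non-competition)* No two committed parties output the same party.
- *(Participation)* At most $d$ honest parties abstain.

The case $d=0$ is $\mathsf{bSM}$. The case $d=k$ is trivial: $L$ abstains and $R$ outputs nobody.

The definition lets a committed party choose an abstaining one. Call a protocol *strongly symmetric* if, whenever an honest party outputs an honest party, the choice is mutual. Deterministic protocols cannot afford this, as we prove in Appendix A.2.

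**Proposition 1.** *Let $t_L,t_R\ge1$ and $k\ge2$. Every deterministic, strongly symmetric protocol for $d$-$\mathsf{bSM}$ has $d\ge k$.*

**Collecting the lists.** All communication in our protocols goes through the next lemma. It is assembled from known tools in Appendix A.1.

**Lemma 1.** *Let $t_L<k/3$ and $\varepsilon>0$. There is a deterministic protocol $\Pi_{\mathsf W}$ with the following guarantees. Every execution determines a list $\sigma_p$ for each party $p$, equal to $\pi_p$ if $p$ is honest, and a set $S_\ell\subseteq R$ with $|S_\ell|\ge k-t_R$ for each $\ell\in L$. Every honest party $p$ obtains a vector $w^p\in[0,1]^L$, and:*

- *(Closeness) $|w^p_\ell-w^q_\ell|\le\varepsilon$ for all honest $p,q$ and all $\ell$.*
- *(Core) There is a set $C\subseteq L$ with $|C|\ge k-t_L$ on which all honest vectors equal $1$.*
- *(Knowledge) If $w^p_\ell>0$, then $p$ knows $\sigma_\ell$, $S_\ell$, and $\sigma_r$ for all $r\in S_\ell$.*
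- *(Synchrony) In a synchronous execution, every honest vector is the indicator vector of $C$, and $C\cup\bigcup_{\ell\in C}S_\ell$ contains all honest parties.*

*There is also a randomized variant in which every honest vector is the indicator vector of $C$ regardless of synchrony.*

**Warm-up solution.** With randomness, this reduces the problem to an offline one.

**Lemma 2.** *If $\tau<k/3$, a strongly symmetric randomized protocol achieves $(t_L+t_R)$-$\mathsf{bSM}$.*

*Proof.* By exchanging the sides, assume $t_L<k/3$. Run the randomized variant of $\Pi_{\mathsf W}$. All honest parties learn the same market $C\cup\bigcup_{\ell\in C}S_\ell$ and its lists. They compute the same stable matching of this market with the Gale-Shapley algorithm, possibly leaving some members unmatched. The members output accordingly. The other parties, at most $t_L+t_R$ of them, abstain. ∎

## 3 Gale-Shapley with Head Starts

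This section describes an offline algorithm in which an agent can be partially present. Fix lists $\sigma$ and an integer $K\ge1$, the number of steps that one proposal takes.

For each $r\in R$ we add a *guard* $g_r$. Its list contains only $r$, and $r$ ranks it above all of $L$. Thus a proposal by $g_r$ removes $r$ from the market. The *proposers* are $Q:=L\cup\{g_r:r\in R\}$.

A *state* $u$ gives each proposer $q$ an integer counter $u_q$ between $0$ and $K$ times the length of its list. In state $u$, proposer $q$ has proposed to the first $\lfloor u_q/K\rfloor$ entries of its list. Each $r$ *holds* its best proposer, if it has any, and *rejects* the others. Rejections persist when counters increase. A proposer is *exhausted* if its whole list rejects it, and *free* if it is neither held nor exhausted.

A state is *legal* if, whenever $u_q>jK$ with $j\ge1$, the $j$-th entry of $q$'s list rejects $q$. In a legal state, a proposer held by its $j$-th entry has counter exactly $jK$. So every proposer has a unique *position*: free, exhausted, or held by one particular party. We compare vectors coordinatewise and write $\|\cdot\|$ for the $\ell_1$-norm.

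**Lemma 3.** *Let $u\le u'$ be legal states.*

1. *There are at most as many free proposers in $u'$ as in $u$.*
2. *At most $\|u'-u\|$ of the proposers that are not free in $u$ have a different position in $u'$.*
3. *If $q$ is not free in $u$ and has the same position in $u'$, then it has this position in every legal state between $u$ and $u'$.*

*Proof.* (1) The number of non-free proposers is the number of parties in $R$ that have a proposal, plus the number of exhausted proposers. Neither term can decrease.

(2) Exhausted proposers stay exhausted. If $r$ holds $q$ in $u$ but not in $u'$, then $r$ received a new proposal. Different $q$ give different $r$, and there are at most $\|u'-u\|$ new proposals.

(3) This is clear if $q$ is exhausted. Otherwise, $q$ has already proposed to its holder in $u$ and is still not rejected by it in $u'$. Both facts hold in between. ∎

Let $N:=K(k^2+k)$, the largest possible sum of the counters. The algorithm takes a vector of *head starts* $z\in\{0,\dots,N\}^Q$. It begins with all counters at $0$ and runs for $N$ steps. Proposer $q$ is *active* in the last $z_q$ steps. In each step, all active free proposers increase their counters by one. Every proposal of a free proposer has been rejected, so all states reached are legal. We write $u(z)$ for the final state.

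**Lemma 4.**

1. *If $z\le z'$, then $u(z)\le u(z')$ and $\|u(z')-u(z)\|\le\|z'-z\|$.*
2. *The number of parties in $L$ that are free in $u(z)$ is at most*
$$|\{\ell\in L: z_\ell<N\}|+|\{r\in R: 0<z_{g_r}<N\}|.$$
3. *The state $u(z)$ and all positions in it can be computed from $z$, the lists of those $\ell$ with $z_\ell>0$, and the lists of those $r$ with $z_{g_r}<N$.*

*Proof.* (1) Compare the two runs step by step, and suppose that their states satisfy $u\le u'$. Suppose also that $u_q=u'_q$ and that $q$ increases its counter in the first run. In the second run, $q$ is active and has made the same proposals, all of them rejected. So it increases its counter there too, and the order is preserved.

Inactive proposers have counter $0$ and are free. Hence the number of increases in a step equals the number of free proposers minus the number of inactive ones. By Lemma 3(1), a step enlarges $\|u'-u\|$ by at most the number of proposers that are active only in the second run. Over all steps, these numbers add up to $\|z'-z\|$.

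(2) Obtain $z^0\le z$ by replacing all entries below $N$ with $0$. In the run for $z^0$, the set of active proposers never changes. If one of them were free at the end, every step would have increased a counter. All counters would then be maximal, and nobody would be free. So the free proposers in $u(z^0)$ are exactly those with $z_q<N$.

By part (1) and Lemma 3(1), there are at most that many free proposers in $u(z)$. They include all guards with head start $0$. Subtracting these gives the bound.

(3) A party with head start $0$ never proposes. A guard with head start $N$ proposes in step $K$, before which there are no proposals, and it is held from then on. ∎

## 4 Solvability with Randomized Protocols

The warm-up solution is optimal.

**Theorem 1.** *Let $\tau<k/3$ and $k>t_L+t_R$. In a fully-connected asynchronous network, $d$-$\mathsf{bSM}$ is solvable by a randomized protocol if and only if $d\ge t_L+t_R$. Necessity holds without the assumption on $\tau$.*

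We first show that each late party costs one abstention. A *late group of size $s$* is a pair $(X,Y)$. Here $X=\{v_1,\dots,v_s\}$ lies on one side, and $Y$ consists of $s+1$ parties of the other side whose lists all begin with $v_1,\dots,v_s$.

**Lemma 5.** *Let $(X,Y)$ be a late group of size $s$. Fix outputs other than $\bot$ for a set $Y'\subseteq Y$, no two naming the same party. There are lists for $X$ and a set $X'\subseteq X$ with $|X'|+|Y\setminus Y'|\ge s$ such that, in a fault-free execution with these lists and outputs, Definition 1 forces all of $X'$ to abstain.*

*Proof.* Order $Y'$ as $p_1,\dots,p_m$, starting with the parties that output members of $X$, by increasing index of their output. Then $p_{i+1}$ outputs none of $v_1,\dots,v_i$, so it prefers $v_i$ to its output.

Let $X':=\{v_i:i<m\}$, and make $p_{i+1}$ the favorite of $v_i$. If $v_i$ commits, symmetry prevents it from outputting $p_{i+1}$, and the two parties block. ∎

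*Proof of Theorem 1.* Sufficiency is Lemma 2.

For necessity, take disjoint late groups $(X_1,Y_1)$ and $(X_2,Y_2)$, where $X_1\subseteq L$ has size $t_L$ and $X_2\subseteq R$ has size $t_R$. They use $t_L+t_R+1\le k$ parties per side. Let $X_1\cup X_2$ take no steps, and run the other parties in lock-step. As $X_1\cup X_2$ could be byzantine, the others output with probability $1$. So some fixed vector of outputs appears by some fixed time with positive probability, whatever the lists of $X_1\cup X_2$ are.

Choose these lists by Lemma 5, taking as $Y'$ the members of each group that do not abstain. Wake $X_1\cup X_2$ after the fixed time. With positive probability, this fault-free execution has at least $t_L+t_R$ abstentions. ∎

## 5 Solvability with Deterministic Protocols

We treat fully-connected networks first, and then turn to the sparser topologies.

### 5.1 Fully-Connected Network

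**Theorem 2.** *Consider a fully-connected asynchronous network, with or without signatures.*

1. *If $\tau<k/3$, a deterministic protocol achieves $(t_L+t_R+\tau)$-$\mathsf{bSM}$, and no honest party abstains in its synchronous executions.*
2. *If $k>t_L+t_R$, every deterministic protocol for $d$-$\mathsf{bSM}$ has*
$$d\ \ge\ t_L+t_R+\min\Big(\tau,\ \Big\lfloor\frac{k-t_L-t_R-1}{2}\Big\rfloor\Big).$$

*In particular, for $k>t_L+t_R+2\tau$, the problem $d$-$\mathsf{bSM}$ is deterministically solvable if and only if $d\ge t_L+t_R+\tau$.*

**Sufficient conditions.** By exchanging the sides, assume $t_L=\tau<k/3$. Write $R=\{r_1,\dots,r_k\}$. We use the algorithm of Section 3 with $K:=\tau+1$, and set $H:=(k+1)N$.

We read the weight of $\ell\in L$, scaled by $H$, as its progress through $k+1$ tasks of length $N$. The first task raises the head start of $\ell$ from $0$ to $N$. The task for $r_j$ lowers the head start of $g_{r_j}$ from $N$ to $0$, provided that $r_j\in S_\ell$. Parties in the core have finished all their tasks, so at most $\tau$ tasks are in progress.

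Formally, for $a,b\in\{0,\dots,H\}^L$ define the head starts $z(a,b)$ by
$$z_\ell:=\min(a_\ell,N),\qquad z_{g_{r_j}}:=\min\Big(\{N\}\cup\big\{\max(0,(j+1)N-b_\ell)\ :\ \ell\in L,\ r_j\in S_\ell\big\}\Big).$$
This vector is nondecreasing in $a$ and nonincreasing in $b$.

> **Protocol $\Pi_{\mathsf{det}}$**
>
> *Code for every party $p$*
> 1. Run $\Pi_{\mathsf W}$ with $\varepsilon=1/(8H)$, and let $y^p:=Hw^p$.
> 2. Obtain $a$ by rounding each entry of $y^p$ to a nearest integer. Let $z^p:=z(a,a)$.
>
> *Code for $r\in R$*
>
> 3. If $z^r_{g_r}>0$, abstain.
> 4. Otherwise, output the party that you hold in $u(z^r)$, or nobody if there is none.
>
> *Code for $\ell\in L$*
>
> 3. In each coordinate, let $a^-$ and $a^+$ be the least and the greatest integer within distance $3/4$ of $y^\ell$. Let $z^{\ell,-}:=z(a^-,a^+)$ and $z^{\ell,+}:=z(a^+,a^-)$.
> 4. If you are free in $u(z^{\ell,-})$, or have a different position in $u(z^{\ell,+})$, abstain.
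> 5. Otherwise, output the party that holds you, or nobody if you are exhausted.

The computation after step 1 is local and takes time polynomial in $k$. The analysis rests on the fact that all honest views lie in one small interval.

**Lemma 6.** *In every execution there are head starts $\underline z\le\overline z$ with $\|\overline z-\underline z\|\le\tau$ such that*
$$\underline z\le z^{\ell,-}\le z^p\le z^{\ell,+}\le\overline z$$
*for all honest $\ell\in L$ and all honest $p\in L\cup R$. Moreover, at most $\tau$ parties of $L$ are free in $u(\underline z)$.*

*Proof.* Let $y$ be the vector of one fixed honest party. Set $\underline z:=z(\lfloor y\rfloor,\lceil y\rceil)$ and $\overline z:=z(\lceil y\rceil,\lfloor y\rfloor)$.

Honest vectors $y^p$ differ by at most $1/8$ in each coordinate. So the integers of step 2 are within $5/8$ of $y^\ell$, and they lie between $a^-$ and $a^+$. These in turn are within $7/8$ of $y$, so they lie between $\lfloor y\rfloor$ and $\lceil y\rceil$. This gives the inequalities.

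Raising one entry $a_\ell$ from $c$ to $c+1$ changes $z(a,a)$ by at most $1$ in norm. Indeed, if $c<N$ it affects only $z_\ell$, and otherwise it affects only the guard of $r_{\lfloor c/N\rfloor}$. Since $y$ equals $H$ on $C$, at most $\tau$ such raises lead from $\lfloor y\rfloor$ to $\lceil y\rceil$. Hence
$$\|\overline z-\underline z\|=\|z(\lceil y\rceil,\lceil y\rceil)-z(\lfloor y\rfloor,\lfloor y\rfloor)\|\le\tau.$$

Finally, we apply Lemma 4(2). If $\underline z_\ell<N$, then $y_\ell<N$. If $0<\underline z_{g_{r_j}}<N$, then some $\ell$ has $jN<y_\ell<(j+1)N$. These $k+1$ ranges are disjoint and do not contain $H$. So the proposers counted in Lemma 4(2) can be charged to distinct members of $L\setminus C$. ∎

**Lemma 7.** *$\Pi_{\mathsf{det}}$ satisfies termination, symmetry, stability and non-competition.*

*Proof.* If $w^p_\ell=0$, all integers that $p$ uses in coordinate $\ell$ are $0$. Then $\ell$ has head start $0$ and affects no guard. By the knowledge property and Lemma 4(3), $p$ can carry out its computation. This gives termination.

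By Lemmas 6, 4(1) and 3(3), the output of a committed $\ell\in L$ describes its position in $u(z^p)$ for *every* honest $p$.

Now let $\ell\in L$ and $r\in R$ be committed. Both outputs can be read off the same state $u(z^r)$, which gives symmetry. If $\ell$ prefers $r$ to its output, then $r$ rejects $\ell$ in this state and holds a better proposer. That proposer is not $g_r$, whose head start is $0$. So $r$ prefers its output to $\ell$, which gives stability.

Two committed parties in $L$ cannot output the same $r$, because $r$ holds at most one proposer in $u(z^p)$.

Suppose that distinct committed parties $r,r'\in R$ output the same $\ell$, who may be byzantine or abstaining. Then the counters of $\ell$ in $u(z^r)$ and $u(z^{r'})$ are distinct multiples of $K$. However, both states lie between $u(\underline z)$ and $u(\overline z)$, whose distance is at most $\tau<K$ by Lemma 4(1). This contradiction gives non-competition. ∎

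**Lemma 8.** *In $\Pi_{\mathsf{det}}$, at most $2\tau$ honest parties of $L$ and at most $t_R$ honest parties of $R$ abstain. In a synchronous execution, no honest party abstains.*

*Proof.* Take any $\ell\in C$. Every honest $r\in S_\ell$ computes head start $0$ for its guard and commits. This leaves at most $t_R$ parties of $R$.

By Lemma 3(3), an honest party of $L$ commits if it is not free in $u(\underline z)$ and has the same position in $u(\overline z)$. At most $\tau$ parties fail the first condition, by Lemma 6. At most $\|u(\overline z)-u(\underline z)\|\le\tau$ others fail the second, by Lemma 3(2).

In a synchronous execution, all honest parties use the same $z\in\{0,N\}^Q$, and the guard of every honest party in $R$ has head start $0$. The parties of $L\setminus C$ are free, so by Lemma 4(2) no party of $C$ is. As $C$ contains all honest parties of $L$, every honest party commits. ∎

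**Necessary conditions.** Fix a deterministic protocol $\Pi$ for $d$-$\mathsf{bSM}$, and fix the signing keys if there are any. We steer $\Pi$ with $j$ continuous parameters, each of which uses up at most one fault per side.

A *control tree* is a finite tree, viewed as a metric space, with finitely many *marked* points. No leaf is marked. Each marked point has one *owner*, or two owners on opposite sides. We say that something holds *near $x$* if it holds on a neighborhood of $x$. The next lemma is proved in Appendix A.2.

**Lemma 9.** *Let $\mathcal T=T_1\times\dots\times T_j$ be a product of control trees, and let $Z$ be a set of parties. Assign inputs to each $x\in\mathcal T$ so that a party's input is constant near $x$ unless it owns some $x_i$. Then there are executions $E(x)$ with these inputs, in which $Z$ takes no steps and all other parties follow $\Pi$ forever, and sets $F(x)=F_1(x)\cup\dots\cup F_j(x)$, such that:*

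1. *If $x_i$ is a leaf, $F_i(x)$ is empty. If $x_i$ is marked, $F_i(x)$ is its set of owners, and no message from this set is delivered outside it. Otherwise, $|F_i(x)|\le1$.*
2. *All messages from parties outside $F(x)$ to parties outside $Z$ are delivered.*
3. *If $q\notin F(x)$ outputs in $E(x)$, then it has the same output in $E(x')$ for all $x'$ near $x$.*

Call a party *firm at $x$* if it has the same output, other than $\bot$, in $E(x')$ for all $x'$ near $x$. Being firm with a given output is an open condition. We use two further facts.

- The parties that are firm at $x$ satisfy symmetry, stability and non-competition. Indeed, every finite prefix of $E(x)$ extends to a fault-free execution.
- If the adversary may corrupt $F(x)\cup Z$, every party outside this set is firm at $x$ or abstains in $E(x)$. This follows from termination and Lemma 9(2,3).

A *block* consists of two parties from each side, each of which always ranks the two opposite members above all other parties. It has two perfect matchings, $M_0$ and $M_1$. The next lemma says that a block can pass from one to the other only where three of its members are not firm.

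**Lemma 10.** *For each block there are disjoint open sets $U_0,U_1\subseteq\mathcal T$ such that:*

1. *If $x\notin U_0\cup U_1$, at most one member of the block is firm at $x$.*
2. *If $x\notin U_b$, every pair of $M_b$ whose members are each other's favorites at $x$ contains a party that is not firm at $x$.*

*Proof.* Call a member *out* if it outputs nobody or a party outside the block. Two firm members on opposite sides cannot both be out, since they would block.

Let $V_b$ be the set of points at which some firm member outputs its $M_b$-partner. Let $V$ be the set of points at which both members of one side are firm and out. These three sets are open, and we claim that they are pairwise disjoint.

A pair $\{v,p\}$ of $M_0$ and a pair $\{v,p'\}$ of $M_1$ always share a party $v$. Suppose that they witness $x\in V_0\cap V_1$. If $v$ is firm, symmetry makes it output both $p$ and $p'$. If it is not, then $p$ and $p'$ both output $v$, against non-competition.

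Next, let $x\in V$. A firm member of the other side would be out by symmetry, which is impossible. So $x\notin V_0\cup V_1$.

Set $U_0:=V_0\cup V$ and $U_1:=V_1$. Outside these sets all firm members are out, and no two of them lie on the same side or on opposite sides. This gives (1). Two firm parties that are each other's favorites output each other, which gives (2). ∎

Our control trees will be copies of a star $\mathsf S$ with four legs of length $1$, indexed by $\beta=(\beta_1,\beta_2)\in\{0,1\}^2$. The center belongs to no leg. The following consequence of Brouwer's theorem is proved in Appendix A.2.

**Lemma 11.** *For each $i\le j$, let $(W_{i,\beta})_\beta$ be four pairwise disjoint open subsets of $\mathsf S^j$. There is a point $x\in\mathsf S^j$ such that, for every $i$:*

1. *If $x_i$ lies on leg $\beta$, then $x$ is in the closure of $W_{i,\beta}$.*
2. *If $x_i$ is not a leaf, then $x\notin\bigcup_\beta W_{i,\beta}$.*

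We can now prove the main bound.

**Lemma 12.** *Let $1\le j\le\tau$ and $k>t_L+t_R+2j$. Then $\Pi$ has a fault-free execution with at least $t_L+t_R+j$ abstentions.*

*Proof.* **The instance.** We use $j$ *gadgets*, each made of two blocks. Each block has a distinguished member, its *key*. In every gadget, the key of block 1 is in $L$ and the key of block 2 is in $R$.

We add a late group $(X_1,Y_1)$ with $X_1\subseteq L$ of size $t_L-j$, and a late group $(X_2,Y_2)$ with $X_2\subseteq R$ of size $t_R-j$. All these sets are disjoint, and together they use $t_L+t_R+2j+1\le k$ parties per side. Let $Z:=X_1\cup X_2$. Lists outside the gadgets do not depend on $x$.

The lists in gadget $i$ depend only on $x_i\in\mathsf S$. At the center, both members opposite a key have that key as their favorite. On leg $\beta$, we make the following changes and no others.

- For $m=1,2$, the key of block $m$ has its $M_{\beta_m}$-partner as its favorite. So these two parties are each other's favorites along the whole leg.
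- Let $\{p,p'\}$ be the pair of $M_{\beta_1}$ in block 1 that does not contain the key. Beyond distance $1/3$ from the center, $p$ has favorite $p'$. Beyond distance $2/3$, also $p'$ has favorite $p$.

We mark the center, with both keys as its owners. On each leg we mark the points at distances $1/3$ and $2/3$, with owners $p$ and $p'$ respectively. Apply Lemma 9. Each $F_i(x)$ has at most one party per side, so the adversary may always corrupt $F(x)\cup Z$.

**The point $x$.** Let $U^{i,m}_0$ and $U^{i,m}_1$ be the sets of Lemma 10 for block $m$ of gadget $i$. Define
$$W_{i,\beta}:=U^{i,1}_{1-\beta_1}\cap U^{i,2}_{1-\beta_2}.$$
Informally, this is where both blocks use the wrong matching for leg $\beta$. Take the point $x$ given by Lemma 11. Then, for every gadget $i$:

- (a) If $x_i$ lies on leg $\beta$, then $x\notin U^{i,m}_{\beta_m}$ for $m=1,2$, because these open sets are disjoint from $W_{i,\beta}$.
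- (b) If $x_i$ is not a leaf, then one of the two blocks has at most one firm member, by Lemma 10(1).

**Counting.** The *sleepers* are the parties of $Z$ and the keys of those gadgets $i$ for which $x_i$ is the center. In $E(x)$, no message from a sleeper reaches a non-sleeper. Call a non-sleeper *loose* if it is not firm at $x$. We apply Lemma 5 below with the firm parties of $Y$ as $Y'$, and call the sleepers in the resulting sets $X'$ *forced*. There are three cases for gadget $i$.

- *$x_i$ is a leaf.* The gadget has three disjoint pairs of mutual favorites. By (a) and Lemma 10(2), it has at least 3 loose parties.
- *$x_i$ lies on a leg but is not a leaf.* One block has 3 loose parties by (b). The other has one by (a) and Lemma 10(2). This gives at least 4.
- *$x_i$ is the center.* By (b), one block has 2 loose parties besides its key. In the other block, the key and the two opposite members form a late group of size $1$, which yields a loose or forced party. This gives at least 3.

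The groups $(X_1,Y_1)$ and $(X_2,Y_2)$ yield another $t_L+t_R-2j$ loose or forced parties. If $c$ gadgets fall under the second case, the total is at least $t_L+t_R+j+c$.

By Lemma 9(1), at most $c$ non-sleepers belong to $F(x)$. All other loose parties abstain in $E(x)$.

**The execution.** Run the non-sleepers as in $E(x)$, while the sleepers take no steps. Continue until every non-sleeper that is firm or outside $F(x)$ has output. Then wake the sleepers, using the lists from Lemma 5 for the forced ones, and deliver all messages from then on. This execution is fault-free. The loose parties outside $F(x)$ have abstained, and the forced parties must abstain. Together they number at least $t_L+t_R+j$. ∎

**Putting it all together.**

*Proof of Theorem 2.* Part (1) follows from Lemmas 7 and 8, since $2\tau+t_R=t_L+t_R+\tau$ when $t_L=\tau$.

For part (2), let $j$ be the minimum in its statement. If $j=0$, use the necessity part of Theorem 1. Otherwise, use Lemma 12.

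Finally, $k>t_L+t_R+2\tau$ implies both $j=\tau$ and $\tau<k/4$, so the two bounds apply and coincide. ∎

### 5.2 Bipartite and One-Sided Networks

Following [10], a *one-sided* network has no channels within $L$, and a *bipartite* network has no channels within either side.

**Corollary 1.** *Theorems 1 and 2 also hold in one-sided networks with $t_R<k/2$, and in bipartite networks with $t_L,t_R<k/2$. With a public key infrastructure and unforgeable signatures, $k/2$ can be replaced by $k$.*

*Proof.* Removing channels preserves the lower bounds. For the protocols, we use the relays of [10, Lemmas 6 and 8].

A message for a party on the same side is sent to the whole opposite side, which forwards it. The recipient accepts the message after receiving more than $k/2$ identical copies or, with signatures, one copy signed by the sender. Under the stated conditions, every message between honest parties is eventually accepted and none can be forged. Neither rule uses timing. We thus obtain a fully-connected network, with $2\Delta$ in place of $\Delta$. ∎

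## 6 Conclusion

Stable matching survives asynchrony without randomness or agreement, at a cost that does not grow with the size of the market. In fully-connected networks with $k>t_L+t_R+2\tau$, we determined this cost exactly. Missing lists account for $t_L+t_R$ abstentions, and determinism adds $\min(t_L,t_R)$.

For smaller markets, the deterministic optimum remains open. When $t_L=t_R=t$ and $k/4\le t<k/3$, it lies between $t+\lfloor(k-1)/2\rfloor$ and $3t$. Our lower bound also uses the requirement that abstaining parties output $\bot$, and it would be interesting to know the optimum when they may remain undecided forever. A further direction is many-to-one matching, where a single late institution holds many seats.

## A Appendix

### A.1 Preliminaries: Missing Proofs

Write $t:=t_L<k/3$. We use three known protocols among the $k$ parties of $L$. Each tolerates $t$ corruptions without cryptography.

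- *Approximate agreement* [1] is deterministic and asynchronous. All honest parties output values that are within $\varepsilon$ of each other and lie in the range of the honest inputs.
- *Randomized binary agreement* [6] is asynchronous. With probability $1$, all honest parties output the same bit, which is the input of some honest party.
- *Synchronous binary agreement* [3] gives the same guarantee deterministically, in a fixed number of synchronous rounds.

We also use Bracha's *reliable broadcast* [6], with any party as sender and with only $L$ voting. The sender sends its value to $L$, and each party in $L$ echoes the first value it gets to $L$. After $k-t$ echoes or $t+1$ ready messages for a value, a party in $L$ sends its one ready message, for that value, to everyone. Any party *delivers* a value after $2t+1$ ready messages for it.

Any two sets of $k-t$ echoes share an honest party, so honest parties send ready messages for at most one value. If the sender is honest, all honest parties deliver its value, within $3\Delta$ under synchrony. If one honest party delivers, then $t+1$ honest parties have sent ready messages. So all honest parties deliver, within a further $2\Delta$ under synchrony.

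Malformed lists are replaced by a default list. A party *accepts* $\ell\in L$ once it has delivered the list of $\ell$, a set $S_\ell\subseteq R$ of size at least $k-t_R$ from $\ell$, and the lists of all members of $S_\ell$. Below, $A$ is the growing set of parties that a party has accepted.

> **Protocol $\Pi_{\mathsf W}$**
>
> *Code for every party*
> 1. Reliably broadcast your list.
> 2. Wait for vectors in $[0,1]^L$ from $2t+1$ parties of $L$, and let $w$ be their coordinatewise median. Return $w$ once $A$ contains every $\ell$ with $w_\ell>0$.
>
> *Additional code for $p\in L$, run concurrently*
>
> 3. Wait until local time $3\Delta$, and until you have delivered lists from $k-t_R$ parties of $R$. Reliably broadcast the set $S_p$ of all parties in $R$ whose lists you have delivered.
> 4. Once $|A|\ge k-t$, send $A$ to $L$ as your *first set*.
> 5. Once $A$ contains the first sets of $k-t$ parties, send $A$ to $L$ as your *second set*.
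> 6. Once $A$ contains the second sets of $k-t$ parties, let $G:=A$.
> 7. Independently of steps 3–6, at local time $12\Delta$ start a synchronous agreement for each $\ell\in L$, with input $1$ if $\ell\in A$ and $0$ otherwise. Run its rounds by your own clock, and take the result to be $0$ if there is none. When all instances have ended, and not before local time $14\Delta$, let $G'$ be the set of those $\ell\in A$ with result $1$.
> 8. For each $\ell\in L$, run approximate agreement with input $1$ if $\ell\in G\cup G'$ and $0$ otherwise. Send the vector of results to everyone.

*Proof of Lemma 1.* Let $\sigma_p$ be the list that honest parties deliver for $p$, or the default list if there is none. If no honest party ever accepts $\ell$, set $S_\ell:=R$.

Every honest $\ell$ is eventually accepted by all honest parties, and so is every $\ell$ that one honest party accepts. Hence all honest parties in $L$ complete steps 3–8.

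*Closeness and knowledge.* Each median lies between two honest results, which gives closeness. A positive median requires an honest input $1$ in step 8, so some honest party has accepted that $\ell$. The wait in step 2 therefore ends, and the knowledge property holds.

*Core.* Let $h>2t$ be the number of honest parties in $L$. Each honest second set contains the first sets of at least $h-t$ honest parties. By averaging, some honest first set $C$ is contained in the second sets of at least $h-t$ honest parties. Each honest $G$ contains the second sets of at least $h-t$ honest parties. Since $2(h-t)>h$, it contains $C$. So all honest inputs in step 8 equal $1$ on $C$, and so do all honest vectors.

*Synchrony.* All honest lists are delivered by time $3\Delta$, so each honest $S_\ell$ contains all honest parties of $R$. All honest parties accept all honest $\ell$ by time $6\Delta$. Acceptance spreads within $2\Delta$, so steps 4, 5 and 6 end by times $6\Delta$, $8\Delta$ and $10\Delta$.

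By time $12\Delta$, all honest parties have therefore accepted every honest $\ell$ and every member of an honest $G$. The agreements for these parties return $1$. Conversely, if an agreement returns $1$, some honest party had input $1$, so all honest parties accept that $\ell$ by time $14\Delta$. Thus $G\cup G'$ is the same set at all honest parties of $L$, and it contains all of them. We take this set as $C$.

For the randomized variant, use randomized binary agreement in step 8. Take as $C$ the set of parties with result $1$. ∎

### A.2 Deterministic Protocols: Missing Proofs

*Proof of Lemma 9.* Number the parties $1,\dots,n$. The execution $E(x)$ proceeds in rounds. In each round, some directed channels are *closed* and keep their messages. The others deliver all pending messages from earlier rounds, in a fixed order. Every party outside $Z$ then takes one step and advances its clock by one unit.

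**Construction.** We define finite sets $B_i^0\subseteq B_i^1\subseteq\cdots$ of non-leaf points of $T_i$, each point with owners. The set $B_i^0$ consists of the marked points. Given the sets $B_i^h$, choose $0<\delta_h\le2^{-h}$ so that, in each tree, the closed balls of radius $\delta_h$ around the points of $B_i^h$ are disjoint and contain no leaf. For each $i$, each $b\in B_i^h$, and each party $q$ that does not own $b$:

- Close the channels from the owners of $b$ to $q$ in round $h+1$ of every $E(x)$ with $\operatorname{dist}(x_i,b)<q\delta_h/n$.
- Add the points at distance exactly $q\delta_h/n$ from $b$ to $B_i^{h+1}$, with $q$ as their only owner.

Only finitely many points are added, and no point is added twice. All other channels are open.

**Local constancy.** We claim that if $q$ owns no coordinate $x_i\in B_i^h$, then its history up to round $h$ is constant near $x$. For $h=0$, this is the assumption on the inputs.

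Suppose that $q$ owns no coordinate $x_i\in B_i^{h+1}$. By induction, its history up to round $h$ is constant near $x$. Consider a channel from some $p$ to $q$. In each of the rounds $1,\dots,h+1$, whether it is closed is constant near $x$, because this can change only where a coordinate is owned by $q$.

If $p$ owns some $x_i\in B_i^h$, the channel is closed in round $h+1$ near $x$. Otherwise, by induction, the messages that $p$ sends up to round $h$ are constant near $x$. In both cases, what $q$ receives from $p$ in round $h+1$ is constant near $x$. This proves the claim.

**The sets $F_i(x)$.** Fix $x$, and choose $h$ so large that:

- every channel that is open only finitely often in $E(x)$ is closed in round $h+1$;
- every $x_i$ that belongs to some $B_i^{h'}$ belongs to $B_i^h$;
- every $x_i\notin B_i^0$ is farther than $\delta_h$ from $B_i^0$.

Let $F_i(x)$ be the set of owners of the point of $B_i^h$ within distance $\delta_h$ of $x_i$, or the empty set if there is no such point.

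Property (1) follows from the construction and the third condition. Every channel closed in round $h+1$ starts in $F(x)$, so the first condition gives (2). By the second condition, a party outside $F(x)$ never owns a coordinate of $x$. So the claim gives (3). ∎

*Proof of Lemma 11.* Identify $\mathsf S$ with the set of vectors in $[0,1]^4$ that have at most one nonzero entry. Define a continuous map $\rho:[0,1]^4\to\mathsf S$ by
$$\rho(y)_\beta:=\max\Big(0,\ y_\beta-\max_{\beta'\ne\beta}y_{\beta'}\Big),$$
and apply it to $([0,1]^4)^j$ factor by factor. For $x\in\mathsf S^j$, let
$$\gamma_{i,\beta}(x):=\operatorname{dist}(x,\mathsf S^j\setminus W_{i,\beta})-\operatorname{dist}(x,W_{i,\beta}),$$
where the distance to the empty set is $1$. This function is continuous, positive on $W_{i,\beta}$, and negative outside its closure.

Consider the map of the cube $([0,1]^4)^j$ that adds $\gamma_{i,\beta}(\rho(y))$ to each entry $y_{i,\beta}$ and truncates the result to $[0,1]$. By Brouwer's theorem it has a fixed point $y$. Let $x:=\rho(y)$. Then $y_{i,\beta}=1$ whenever $\gamma_{i,\beta}(x)>0$, and $y_{i,\beta}=0$ whenever $\gamma_{i,\beta}(x)<0$.

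If $x_i$ lies on leg $\beta$, then $y_{i,\beta}>0$, so $\gamma_{i,\beta}(x)\ge0$. This gives (1).

If $x\in W_{i,\beta}$, then $x$ is outside the closures of the other three sets $W_{i,\beta'}$. So $y_i$ is the unit vector for $\beta$, and $x_i$ is a leaf. This gives (2). ∎

*Proof of Proposition 1.* This is a connectivity argument in the style of [4]. Take one control tree with a leaf for each perfect matching of $L$ and $R$. At that leaf, the pairs of the matching are mutual favorites. Along the tree, the lists change one party at a time, each at a marked point owned by that party alone. Apply Lemma 9 with $Z=\varnothing$. Then $|F(x)|\le1$, so the adversary may corrupt $F(x)$.

Let $M(x)$ be the set of pairs in which at least one member outputs the other in $E(x)$. Fix $x$ and a pair $\{p,q\}$ from opposite sides. One member, say $p$, is outside $F(x)$, so it outputs, and its output is constant near $x$. Every finite prefix of an execution $E(x')$ extends to a fault-free execution. Hence, by strong symmetry, for $x'$ near $x$ we have $\{p,q\}\in M(x')$ exactly when this output is $q$.

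So $M(x)$ is locally constant. Since the tree is connected, it equals one fixed set $M$. Executions at leaves are fault-free, so $M$ is a matching. As $k\ge2$, some perfect matching $M'$ is disjoint from $M$. At the leaf for $M'$, each of its $k$ pairs consists of mutual favorites that do not output each other. By stability, each pair contains an abstaining party. ∎
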